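# Open Multi-Agent Systems: The Critical Gossip Rate when Pairs Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a large open system in which agents arrive with i.i.d. values of variance $\sigma^2$, and $K$ pairwise averages take place per arrival on average. For uniformly random pairs, Hendrickx and Martin showed that the expected variance of the values settles at $\sigma^2/(K+1)$. We determine how far this can be lowered when the pairs are chosen by a central rule that sees the values. For every arrival distribution with finite variance, in growing systems and in fixed-size systems with replacements, we express the optimal limit through the number of fair coin flips needed to sample a distribution. This limit vanishes for all such distributions if and only if $K\ge1$. For $K<1$, its worst-case value is of order $\sigma^2(1-K)^{3/2}$.

We then consider growing systems whose arrival distribution has bounded support and a bounded density. The best exponent $\beta$ for which the expected variance among $n$ agents can decay as $n^{-\beta}$ is below 1 for every $K$, and $1-\beta=\exp(-4^{K+O(\log K)})$ as $K\to\infty$. The threshold for coming within a polylogarithmic factor of $1/n$ is $\frac12\log_2\ln\ln n$ gossips per arrival.

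## I. Introduction

A multi-agent system is open when its membership changes while its algorithm runs. Each newcomer brings some disagreement, which the system must remove with the few interactions available before further agents arrive.

Hendrickx and Martin [1] quantified this for pairwise averaging. In their model, each event is an arrival or a replacement with probability $p$, and a gossip between two uniformly random agents otherwise. There are thus $K=(1-p)/p$ gossips per arrival. In large systems the expected variance tends to $p\sigma^2=\sigma^2/(K+1)$, and in a growing system it tends to zero if $K$ diverges with the size [1, Theorem 8]. The same number of gossips in a closed system would leave only $\sigma^2e^{-K}$, from which they conclude that openness is costly.

We ask which of these limitations are due to pairwise averaging and which to the random choice of pairs. We keep the averaging update and the random event times, and allow any choice of pairs. Two questions arise.

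*Existence of a critical rate:* Can the variance vanish with a bounded number of gossips per arrival, and what is the smallest such number?

*Speed of convergence:* The latest newcomer alone creates a variance of order $1/n$. How many gossips per arrival are needed to approach this floor?

### A. Contribution

We describe the system in Section II. In Section III we show that a sequence of averages can be read backwards as a procedure that samples a distribution with fair coin flips, and conversely.

In Section IV we use this to find the optimal limiting variance for every $K>0$ and every arrival distribution with finite variance, in both systems of [1]. One gossip per arrival always suffices for the variance to vanish, and no smaller rate suffices for all distributions. The optimum is also that of a closed system with the same budget, so the cost of openness disappears in the limit.

In Section V we study the speed in growing systems, for bounded arrival values with a bounded density. We prove a lower bound valid for all rules and construct a rule that nearly matches it. The gap between the optimal exponent and 1 is doubly exponentially small in $K$, which leads to a triply logarithmic threshold with a sharp constant.

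Our rules are centralized and see the current values. The lower bounds therefore also cover decentralized ways of choosing pairs. We do not claim that the upper bounds can be attained in a decentralized way.

### B. Other works on open systems and chosen averages

The moment analysis of [1] has been extended to continuous time and varying size [2], and open consensus has been studied on graphs sampled from graphons [3]. The closest lower bounds are those of Monnoyer de Galland and Hendrickx [4]. They concern estimation of the average of the agents' original values, with arbitrary local computation and a given random communication pattern. We instead fix the computation and optimize the communications, as a function of the values.

In closed systems, value-dependent choice of partners is used by greedy gossip [5]. Shi et al. [6] show that a fixed sequence averaging all inputs of size $n=2^\ell$ exactly needs $\frac n2\log_2n$ gossips, which the hypercube sequence attains. Coviello Gonzalez and Chrobak [7] characterize the dyadic inputs that can be averaged exactly, and review related work on fluid mixing. To our knowledge, neither the critical rate nor the optimal speed has been determined before.

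We borrow several tools. The sampling cost is that of Knuth and Yao [8], and the same function appears as an extremal approximately convex function in [9]. The decomposition into two-point distributions comes from Skorokhod embedding [10, Ch. 14]. The entropy estimate behind Lemma 4 is used in [11], [12]. The correction step in Appendix B adapts Sylvester's greedy expansion into unit fractions.

## II. System Description

Each agent $i$ holds a value $x_i\in\mathbb R$. Initial and arriving values are independent with distribution $\mathcal D$, of mean 0 and variance $\sigma^2\in(0,\infty)$. Three kinds of events are considered.

*(a) Gossip:* A *rule* selects two agents $i,j$, and both adopt the value $(x_i+x_j)/2$. The rule may use the whole past and independent randomness. As in [1], $i=j$ is allowed, so the rule may stay idle.

*(b) Arrival:* A new agent joins.

*(c) Replacement:* A uniformly random agent leaves, independently of the past, and a new agent joins.

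In the *growing system*, which starts with one agent, each event at size $n$ is an arrival with probability $p_n\in(0,1)$ and a gossip otherwise. In the *fixed-size system*, which has $n\ge2$ agents, each event is a replacement with probability $p\in(0,1)$ and a gossip otherwise.

We write $t_m$ for the time just after the arrival of the $m$-th agent or, in the fixed-size system, just after the $m$-th replacement. The numbers of gossips between these times are independent geometric variables, independent of the values and departures. Their mean is $K_n=(1-p_n)/p_n$, written $K$ when constant, and their variance is $K_n(K_n+1)$.

### Quantities of interest

We measure disagreement by $\operatorname{Var}(x)=\overline{x^2}-\bar x^2$, where bars denote averages over the $n$ agents present. The *energy* of a set of agents is the sum of their squared values. A gossip preserves the sum of the values and does not increase the energy.

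At the times $t_m$, every rule satisfies

$$\mathbb E\,\overline{x^2}-\frac{\sigma^2}{n}\ \le\ \mathbb E\operatorname{Var}(x)\ \le\ \mathbb E\,\overline{x^2}.\tag{1}$$

In the growing system $\mathbb E\bar x^2=\sigma^2/n$, so the first relation is an equality. In the fixed-size system, $\mathbb E\overline{x^2}\le\sigma^2$ by induction, and a replacement gives $\mathbb E(\bar x'^2\mid x)=(1-\frac2n)\bar x^2+(\overline{x^2}+\sigma^2)/n^2$ [1, Lemma 4]. A second induction yields $\mathbb E\bar x^2\le\sigma^2/n$.

Let $\nu$ be a finitely supported distribution on $\mathbb R$, with mean $\mu(\nu)$. A *sampler* for $\nu$ reads fair bits one at a time, halts almost surely, and outputs a value with distribution $\nu$. Knuth and Yao [8] proved that the least expected number of bits read is

$$T(\nu)=\sum_y\sum_{j\ge0}2^{-j}\{2^j\nu(y)\},$$

where braces denote the fractional part, and they gave an explicit sampler attaining it. In particular, for two atoms with weights $w$ and $1-w$,

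$$T(\nu)=2-2d(w).\tag{2}$$

Here $d(w)=2^{-\ell}$ if $\ell\ge0$ is the least integer with $2^\ell w\in\mathbb Z$, and $d(w)=0$ if there is no such integer.

Call a *random* finitely supported distribution $\nu$ *admissible* if $\mathbb E\nu=\mathcal D$ as measures and $\mathbb ET(\nu)\le2K$. Our main quantity is

$$V_{\mathcal D}(K)=\inf\{\mathbb E\,\mu(\nu)^2:\ \nu\text{ admissible}\}.\tag{3}$$

## III. Effect of Sequences of Gossips

We attach to each agent a *composition* $\nu_i$. When the agent appears, $\nu_i$ is the point mass at its value. A gossip replaces both $\nu_i$ and $\nu_j$ by $(\nu_i+\nu_j)/2$. Thus $x_i=\mu(\nu_i)$ at all times.

**Lemma 1 (Gossip step).** *A gossip preserves $\sum_i\nu_i$ and increases $\sum_iT(\nu_i)$ by at most 2.*

*Proof.* The first claim is immediate. To sample $(\nu_i+\nu_j)/2$, use one bit to choose between optimal samplers for $\nu_i$ and $\nu_j$. Hence $2T((\nu_i+\nu_j)/2)\le2+T(\nu_i)+T(\nu_j)$. ∎

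The same exchange rate, two bits per gossip, holds in the other direction.

**Lemma 2 (Reversed sampler).** *Suppose that a sampler for $\nu$ always reads at most $\ell$ bits, and reads $\tau$ bits on average. Then $2^\ell$ agents whose values have empirical distribution $\nu$ can all be brought to $\mu(\nu)$ with $2^{\ell-1}\tau$ gossips.*

*Proof.* Index the agents by words $\omega\in\{0,1\}^\ell$ so that agent $\omega$ holds the sampler's output $f(\omega)$. For $j=\ell,\ell-1,\dots,1$, average all pairs of words that differ only in bit $j$. By induction, after stage $j$ agent $\omega$ holds $\mathbb E(f\mid\omega_1,\dots,\omega_{j-1})$. All agents therefore end at $\mu(\nu)$.

If the sampler halts on $\omega$ without reading bit $j$, the two values of the pair are already equal, and we omit that gossip. Stage $j$ then costs $2^{\ell-1}\mathbb P(\text{bit }j\text{ is read})$ gossips, and these costs sum to $2^{\ell-1}\tau$. ∎

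Without omissions this is the hypercube sequence, which averages any $2^\ell$ values exactly with $\ell2^{\ell-1}$ gossips.

Let now $\xi$ be a vector of $B$ independent values with distribution $\mathcal D$, and define

$$v(B,m)=\frac1B\,\mathbb E\min_A\|A\xi\|^2,$$

where $A$ ranges over the matrices of sequences of at most $m$ gossips.

**Lemma 3 (Batch).** *If $m_B/B\to K>0$, then $\limsup_{B\to\infty}v(B,m_B)\le V_{\mathcal D}(K)$.*

*Proof.* Fix an admissible $\nu$ and $\epsilon\in(0,1)$. Choose a measurable map $q$ onto a finite set $Y\subset\mathbb R$ such that $\mathbb E(\xi_1-q(\xi_1))^2\le\epsilon^2$ and $\pi(y):=\mathbb P(q(\xi_1)=y)>0$ for all $y\in Y$. The image $q\nu$ satisfies $\mathbb E\,q\nu=\pi$ and $T(q\nu)\le T(\nu)$. By Jensen's inequality, $\|\mu(q\nu)-\mu(\nu)\|_{L^2}\le\epsilon$.

Let $S$ be the Knuth–Yao sampler for $q\nu$, modified to output a fixed element of $Y$ if it has not halted after $\ell$ bits. Let $\nu'$ be its output distribution. The random sampler $S$ has finitely many possible values. By bounded convergence, we can fix $\ell$ so large that, for all $y\in Y$,

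$$(1-2\epsilon)\pi(y)<(1-\epsilon)\mathbb E\nu'(y)<\pi(y),\qquad\|\mu(\nu')\|_{L^2}\le\|\mu(\nu)\|_{L^2}+2\epsilon.$$

Consider the rounded values $q(\xi_i)$. For each possible sampler $s$, form $\lfloor(1-\epsilon)2^{-\ell}\mathbb P(S=s)B\rfloor$ groups of $2^\ell$ agents, each with empirical distribution equal to the output distribution of $s$. This requires $(1-\epsilon)\mathbb E\nu'(y)B+O(1)$ agents with rounded value $y$. By the law of large numbers, disjoint such groups exist with probability tending to 1.

When they exist, apply Lemma 2 to each of them, and otherwise do nothing. For large $B$ this takes at most $(1-\epsilon)B\,\mathbb ET(\nu)/2\le m_B$ gossips. Let $A$ be the resulting matrix.

The grouped agents contribute at most $B\,\mathbb E\mu(\nu')^2$ to $\mathbb E\|Aq(\xi)\|^2$. The others contribute at most $2\epsilon B\,\mathbb Eq(\xi_1)^2+o(B)$. The event that the groups do not exist contributes $o(B)$, because $q$ is bounded. Since $\|A\xi\|\le\|Aq(\xi)\|+\|\xi-q(\xi)\|$,

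$$\limsup_{B\to\infty}v(B,m_B)^{1/2}\le\Big[(\|\mu(\nu)\|_{L^2}+2\epsilon)^2+2\epsilon(\sigma+\epsilon)^2\Big]^{1/2}+\epsilon.$$

Let $\epsilon\to0$ and minimize over $\nu$. ∎

The last lemma limits how much a single sequence can contract all directions at once.

**Lemma 4 (Short sequence).** *Let $A$ consist of $B$ columns of the matrix of a sequence of at most $\kappa B$ gossips, on any number of agents. Then $\sum_{i,k}A_{ik}^2\ge4^{-\kappa}B$.*

*Proof.* Let $\phi(u)=-u\log_2u$ and $H=\sum_{i,k}\phi(A_{ik})$, which is zero for the empty sequence. We have $2\phi(\frac{u+u'}2)\le\phi(u)+\phi(u')+u+u'$, and the rows of $A$ sum to at most 1. Each gossip therefore increases $H$ by at most 2, so $H\le2\kappa B$. The numbers $A_{ik}/B$ sum to 1, and Jensen's inequality gives

$$\sum_{A_{ik}>0}\frac{A_{ik}}B\,2^{\log_2A_{ik}}\ge2^{-H/B}\ge4^{-\kappa}.\qquad∎$$

## IV. Systems with a Constant Gossip Rate

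### A. Optimal limiting variance

**Theorem 5.** *Let $p\in(0,1)$ be constant and $K=(1-p)/p$.*

*(i) In both systems, every rule satisfies $\mathbb E\operatorname{Var}(x(t_m))\ge V_{\mathcal D}(K)-\sigma^2/n$ for all $m$, where $n$ is the size at time $t_m$.*

*(ii) In the growing system, there is a rule, independent of $\mathcal D$, for which $\lim_{n\to\infty}\mathbb E\operatorname{Var}(x(t_n))=V_{\mathcal D}(K)$.*

*(iii) In the fixed-size system, there are rules, one for each $n$ and independent of $\mathcal D$, for which $\lim_{n\to\infty}\limsup_{m\to\infty}\mathbb E\operatorname{Var}(x(t_m))=V_{\mathcal D}(K)$.*

*Proof.* (i) We claim that at time $t_m$,

$$\mathbb E\sum_i\nu_i=n\mathcal D,\qquad c_m:=\mathbb E\sum_iT(\nu_i)\le2K(n-1).$$

In the growing system this follows from Lemma 1, since $K(n-1)$ gossips have occurred on average.

In the fixed-size system, a replacement changes $\mathbb E\sum_i\nu_i$ into $(1-\frac1n)\mathbb E\sum_i\nu_i+\mathcal D$, which preserves the first identity. Lemma 1 also gives $c_{m+1}\le(1-\frac1n)(c_m+2K)$ with $c_0=0$, and the bound on $c_m$ follows by induction.

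The composition of a uniformly random agent is therefore admissible. Hence $\mathbb E\overline{x^2}\ge V_{\mathcal D}(K)$, and (1) concludes.

(ii), (iii) Divide the newcomers into consecutive batches. In the growing system, batch $b$ has size $b$. In the fixed-size system, all batches have size $\lfloor n^{1/3}\rfloor$. The *period* of a batch lasts from its completion until the completion of the next batch.

For a batch of size $B$, let $m_B=\max(0,\lfloor KB-B^{2/3}\rfloor)$. During its period, the rule executes a sequence attaining the minimum in the definition of $v(B,m_B)$. It abandons the sequence if the period ends or if a member of the batch has left. It performs no other gossips.

By Chebyshev's inequality, the period contains at least $m_B$ gossip events with probability $1-o(1)$ as $B\to\infty$. In the fixed-size system, some member leaves before the end of the period with probability at most $2B^2/n=o(1)$. Both events are independent of the batch's arrival values, and the energy of the batch never exceeds that of these values. By Lemma 3, its expected energy at the end of the period is at most $B(V_{\mathcal D}(K)+o(1))$.

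In the growing system, sum this bound over the finished batches. The unfinished batches have expected energy $O(\sqrt n)$, so (1) and part (i) give (ii).

In the fixed-size system, let $Z_b$ be the expected energy, at the end of period $b$, of the survivors among the initial agents and the first $b$ batches. These agents never gossip again, so

$$Z_{b+1}\le(1-1/n)^BZ_b+B\big(V_{\mathcal D}(K)+o(1)\big),$$

where $o(1)$ is uniform in $b$. Since $1-(1-1/n)^B\sim B/n$, we obtain $\limsup_bZ_b\le n(V_{\mathcal D}(K)+o(1))$. The unfinished batches add at most $2B\sigma^2=o(n)$, which gives (iii). ∎

### B. Critical rate

**Theorem 6.** *If $K\ge1$, that is $p\le1/2$, then $V_{\mathcal D}(K)=0$ for every $\mathcal D$. If $0<K<1$, then*

$$\frac19(1-K)^{3/2}\ \le\ \sup_{\mathcal D}\frac{V_{\mathcal D}(K)}{\sigma^2}\ \le\ 3(1-K)^{3/2}.$$

*Proof.* Every centered distribution on $\mathbb R$ is a mixture of centered distributions with at most two atoms [10, Ch. 14]. By (2), each of these has $T\le2$. The mixture is thus admissible when $K\ge1$, which proves the first claim.

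Let $\delta=1-K\in(0,1)$. Consider a centered $\mathcal D$ with two atoms at distance 1, the lighter of which has weight $w_0\le1/2$. Then $\sigma^2=w_0(1-w_0)$, and (2) and (3) give

$$V_{\mathcal D}(K)=\inf\big\{\mathbb E(w-w_0)^2:\ w\in[0,1]\text{ random},\ \mathbb Ew=w_0,\ \mathbb Ed(w)\ge\delta\big\}.$$

*Upper bound.* For $\delta\le1/2$ we compare two choices of $w$.

- Choose $\ell$ with $\delta\le2^{-\ell}<2\delta$, and round $w_0$ without bias to a neighboring multiple of $2^{-\ell}$. The variance is at most $4^{-\ell}/4\le\delta^2$.
- Take $w=0$ with probability $\delta$, and $w=w_0/(1-\delta)$ otherwise. The variance is $w_0^2\delta/(1-\delta)\le2w_0^2\delta$.

The smaller of these bounds is at most their geometric mean, $\sqrt2\,w_0\delta^{3/2}\le3\sigma^2\delta^{3/2}$. For $\delta>1/2$, a variable $w\in\{0,1\}$ gives $\sigma^2\le3\sigma^2\delta^{3/2}$.

By scaling, the same bound holds for any distance between the atoms. For general $\mathcal D$, apply this construction to each component of the mixture, leaving point masses unchanged. The variances of the components average to $\sigma^2$.

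*Lower bound.* Take $w_0=2^{-j}/3$ with $j\ge0$. For every integer $\ell\ge0$, the number $2^\ell w_0$ is at distance at least $1/3$ from every positive integer. Hence $3|w-w_0|\ge d(w)$ for $w>0$, and so

$$9(w-w_0)^2\ge2\delta\,d(w)-\delta^2.\tag{4}$$

If $\delta\le1/2$, choose $j$ with $2\delta\le4^{-j}<8\delta$. Otherwise choose $j=0$. In both cases (4) also holds at $w=0$, and $\sigma^2<w_0<\sqrt\delta$. Taking expectations in (4) gives $V_{\mathcal D}(K)\ge\delta^2/9\ge\sigma^2\delta^{3/2}/9$. ∎

**Interpretation.** At $p=1/2$, uniform gossip leaves the variance $\sigma^2/2$, whereas chosen pairs remove all of it in the limit. As an example, let newcomers hold $2/3$ with probability $1/3$ and $-1/3$ otherwise. An agent at 0 and a newcomer at $2/3$ produce two agents at $1/3$. Each of these then meets a newcomer at $-1/3$, and all four agents end at 0. Three gossips have absorbed three newcomers. The case $j=0$ of the proof gives $V_{\mathcal D}(K)\ge(1-K)^2/9$ for every $K<1$, so no cheaper method exists for this distribution.

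Lemmas 1 and 3 also show that $V_{\mathcal D}(K)$ is the optimal limit for a closed system of $n$ i.i.d. values and $\lfloor Kn\rfloor$ gossips. The gap between $1/(K+1)$ and $e^{-K}$ found in [1] thus has no counterpart for optimal rules.

Seeing the values is essential. If the pairs in the growing system are independent of the values, Lemma 4 and Jensen's inequality give $\mathbb E\operatorname{Var}(x(t_n))\ge\sigma^2(4^{-K}-1/n)$.

## V. Convergence Speed in the Growing System

Just after its arrival, agent $n$ is independent of the others, so every rule has $\mathbb E\operatorname{Var}(x(t_n))\ge\sigma^2(n-1)/n^2$. For constant $K$, let $\beta(K)$ be the supremum of the exponents $\beta$ for which some rule achieves $\mathbb E\operatorname{Var}(x(t_n))=O(n^{-\beta})$. Here the rule may depend on $\mathcal D$. The following theorem is proved in the Appendix.

**Theorem 7.** *Consider the growing system, and suppose that $\mathcal D$ has bounded support and a bounded density.*

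*(i) We have $\beta(K)<1$ for every $K$. There are absolute constants $c,C>0$ such that, for all $K$ large enough in terms of $\mathcal D$,*

$$\exp(-CK^24^K)\ \le\ 1-\beta(K)\ \le\ \exp(-c\,4^K/K).$$

*(ii) Suppose that $K_n\sim\gamma\log_2\ln\ln n$ with $\gamma>0$. If $\gamma>1/2$, some rule achieves $\mathbb E\operatorname{Var}(x(t_n))=O((\ln n)^{10}/n)$. If $\gamma<1/2$, no rule achieves $O((\ln n)^b/n)$ for any constant $b$.*

The factor $4^K$ has the same origin in both bounds. With $K$ gossips per agent, the hypercube sequence averages groups of about $4^K$ agents. Our rule fills a fraction of order $1/K$ of each group with older agents, chosen so that every two of them square the error in the group's sum. Conversely, by Lemma 4 any sequence fails to contract strongly a fraction of order $4^{-K}$ of the directions, and there are too few sequences for the arrival values to be very small in all of these directions.

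## VI. Conclusions

When pairs can be chosen from the values, the limit $\sigma^2/(K+1)$ of uniform gossip can be lowered to $V_{\mathcal D}(K)$ and no further. The smallest rate that gives vanishing variance for all arrival distributions of finite variance is exactly one gossip per arrival. For bounded values with a bounded density in a growing system, approaching the floor $1/n$ requires an unbounded rate, although a triply logarithmic one suffices.

Several questions remain open. The two bounds of Theorem 7(i) differ by a factor of order $K^3$ inside the exponential, and we have not determined $\beta(K)$ for small $K$ or the speed in fixed-size systems. It would also be useful to know how much of the gain survives when each agent sees only a few possible partners.

## Appendix

Theorem 7 is deduced in Appendix C from the two propositions below. Notation is local to each subsection.

### A. Lower bound for all rules

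**Proposition 8.** *Suppose that $\mathcal D$ has a density bounded by $M$. Let $K\ge1$, and suppose that $K_n\le K$ for $n<N$. For every rule in the growing system, $Y:=\max_{n\le N}\mathbb E\|x(t_n)\|^2$ satisfies*

$$Y+M+2\ \ge\ 4^{-K-4}\,N^{\exp(-CK^24^K)},$$

*where $C$ is an absolute constant.*

*Proof.* Set

$$\alpha=4^{-K-1},\quad J=\lceil320K/\alpha\rceil,\quad Q_0=\lceil64(Y+M+1)/\alpha\rceil,\quad Q_{j+1}=Q_j^{\,J}.$$

We show that $N\le Q_J^3=Q_0^{3J^J}$. This suffices, because $Q_0\le4^{K+4}(Y+M+2)$ and $\ln(3J^J)=O(K^24^K)$. Suppose then that $N>Q_J^3$.

*Step 1: a range of magnitudes that is rarely used.* Record the value of each arriving agent and, at each gossip, the two values before and the two values after. At most $5KN$ records are expected by time $t_N$. So for some $0\le j<J$, at most $5KN/J$ records are expected to have magnitude in $(1/Q_{j+1},1/Q_j]$. Put

$$Q=Q_j,\qquad s=Q^{-J},\qquad B=Q^3.$$

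There are $\lfloor(N-1)/B\rfloor\ge N/(2B)$ disjoint windows $(t_m,t_{m+B}]$ up to time $t_N$. Fix one, with deterministic $m$, in which the expected number of records of magnitude in $(s,1/Q]$ is at most $10KB/J\le\alpha B/32$.

The *participants* are the $B$ newcomers of the window and the older agents selected during it. Let $\xi$ be the vector of the newcomers' arrival values, $z$ that of the older participants' values at $t_m$, and $y$ that of all participants' values at $t_{m+B}$.

The entries of $z$ and $y$ are distinct records of the window. At either end of the window, at most $YQ^2$ agents are expected to have magnitude above $1/Q$. The expected number of entries of $y$ and $z$ with magnitude above $s$ is therefore at most

$$\alpha B/32+2YQ^2\le\alpha B/16.$$

By Markov's inequality, this number exceeds $\alpha B/4$ with probability at most $1/4$. By Chebyshev's inequality, the window has more than $(K+1)B$ gossips with probability at most $K(K+1)/B\le1/4$. The event $\mathcal G$ that neither happens thus has probability at least $1/2$.

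*Step 2: counting patterns.* On $\mathcal G$ there are at most $h=\lfloor(2K+3)B\rfloor$ participants. Label the newcomers $1,\dots,B$ in order of arrival, and the others by subsequent integers. Add dummy older participants of value zero to reach $h$ labels, and idle gossips to reach $\lfloor(K+1)B\rfloor$ steps.

A *pattern* consists of a list of that many pairs of labels, and of two sets of labels $I,I'$ with $|I|+|I'|\le\alpha B/4$. It *occurs* if $\mathcal G$ holds, the list is the one executed, and $I,I'$ index the entries of $y,z$ with magnitude above $s$. Since $Q\ge4^{K+4}$, we have $h\le Q^4$ and $4^h\le Q^{2B}$. The number of patterns is thus at most

$$h^{2(K+1)B}\,4^h\le Q^{18KB}.\tag{5}$$

*Step 3: each pattern is unlikely.* Fix a pattern. It determines a matrix $[A\ A']$ of norm at most 1 such that $y=A\xi+A'z$ whenever it occurs. By Lemma 4, the $B$ squared singular values of $A$ sum to at least $\alpha B$. Each is at most 1, so at least $\alpha B/2$ of them are at least $\alpha/2$.

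In the span of the corresponding left singular vectors, let $U$ be the subspace orthogonal to the coordinate vectors indexed by $I$ and to the columns of $A'$ indexed by $I'$. Then $r:=\dim U\ge\alpha B/4$. If the pattern occurs, every $u\in U$ satisfies

$$|\langle A^{\mathsf T}u,\xi\rangle|=|\langle u,y-A'z\rangle|\le2s\sqrt h\,\|u\|,\qquad\|A^{\mathsf T}u\|\ge\sqrt{\alpha/2}\,\|u\|.$$

Let the rows of an $r\times B$ matrix $W$ form an orthonormal basis of $A^{\mathsf T}U$. This matrix depends only on the pattern. If the pattern occurs, each coordinate of $W\xi$ has magnitude at most $2s\sqrt{2h/\alpha}\le sQ^3/2$.

By the Cauchy–Binet formula, the squares of the $r\times r$ minors of $W$ sum to 1. One minor therefore has magnitude at least $2^{-B/2}$. Conditioning on the coordinates of $\xi$ outside this minor shows that $W\xi$ has density at most $2^{B/2}M^r$. Since $M\le Q$, the pattern occurs with probability at most

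$$2^{B/2}(MsQ^3)^r\le2^{B/2}Q^{-(J-4)\alpha B/4}\le2^{B/2}Q^{-20KB}.$$

Together with (5), this gives $\mathbb P(\mathcal G)\le2^{B/2}Q^{-2KB}<1/2$, a contradiction. ∎

### B. A nearly matching rule

**Proposition 9.** *Suppose that $\mathcal D$ has bounded support. There are constants $K^*,C'$ depending on $\mathcal D$, and an absolute constant $c>0$, with the following property. Let $K\ge K^*$, and consider $N\ge2$ consecutive arrivals between which $K_n\ge K$. Some rule acting only on these agents keeps their expected energy, at each of their arrival times, below*

$$C'\,4^{5K}(\log_2N)^8\,N^{\exp(-c4^K/K)}.$$

*Proof.* The rule maintains a *stock* of agents with very small values, which it uses to correct the sums of new groups. The few agents that cannot be grouped go to a *reservoir*, which spreads out the total sum.

*Step 1: parameters.* Scale the values to lie in $[-1,1]$. Choose $\eta>0$ such that $\mathcal D([\eta,1])$ and $\mathcal D([-1,-\eta])$ are both at least $2\eta$. Call a newcomer *strong* if its magnitude is at least $\eta$, and *weak* otherwise. Zero counts as positive. Set

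$$a=\eta^2/8,\quad D=\lceil10/a\rceil,\quad g=\lfloor2K\rfloor-6,\quad G=2^g,\quad J=\lfloor G/(3g)\rfloor,\quad F=G-2J-D,$$

$$L=\log_2N,\qquad R=\lceil20N^{2^{1-J}}\rceil,\qquad B=\lceil(GRL)^5\rceil.$$

Let $\theta$ be the power of two in $[20GR,40GR)$. We take $K^*$, and hence $G$, large in terms of $\eta$. In particular $F\ge G(1-1/g)$. If $N\le B$, staying idle keeps the energy at most $B$, which is within the final bound of Step 7. We therefore assume $N>B$, so that $N$ is large too.

Divide the arrivals into batches of size $B$. When a batch is complete, the rule computes a list of at most $(K-1)B$ gossips, and executes it during the period in which the next batch arrives. If an instruction cannot be carried out, or a list is not finished in time, the rule stays idle from then on.

Let $\Omega$ be the event that:

- every complete batch has at least $\eta B$ strong agents of each sign;
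- for all $m$, the sum of any $m$ consecutive arrival values has magnitude at most $L\sqrt m$;
- every complete period contains at least $(K-1)B$ gossip events.

The first two conditions are controlled by Hoeffding's inequality. For the third, each number of gossips between arrivals dominates a geometric variable $X$ of mean $K$, and $\mathbb Ee^{-\lambda X}\le\exp(-\lambda K+3\lambda^2K^2/2)$ for $\lambda\ge0$. Taking $\lambda=1/(3K^2)$, we obtain

$$\mathbb P(\Omega^c)\le2Ne^{-2\eta^2B}+2N^2e^{-L^2/2}+Ne^{-B/(6K^2)}\le1/N.$$

The energy never exceeds $N$, so $\Omega^c$ contributes at most 1 to its expectation. We work on $\Omega$ from now on, and show that the rule never gets stuck.

*Step 2: the initial stock.* For $k\ge R$, the two *cells of index $k$* are $\pm\big(\frac{aR}{k+1},\frac{aR}k\big]$. The cells partition $[-a,a]\setminus\{0\}$. Their widths satisfy

$$w_k=\frac{aR}{k(k+1)}\le\frac{2y^2}{aR}\quad\text{for every point }y\text{ of the cell}.\tag{6}$$

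A stock agent belongs to the cell containing its value. Cells of index at most $5R$ are *base cells*. There are $b\le10R$ of them, each of width at least $a/(30R)$.

The first batch places $\theta$ agents in every base cell. For a cell with midpoint $y$, start from $r=-\theta y$. Then, $\theta$ times, pick an unused strong agent with sign opposite to $r$ and add its value to $r$. Each pick changes $|r|$ to at most $\max(|r|-\eta,1)$, so $|r|\le1$ at the end. The hypercube sequence brings these $\theta$ agents to $y+r/\theta$, which lies in the cell.

This uses at most $10R\theta\le\eta B$ agents and at most $5R\theta\log_2\theta\le B$ gossips. The rest of the first batch is never used.

*Step 3: forming a group.* In each later batch, we form groups of $G$ agents as long as more than $G$ strong agents of each sign are unused.

The *target* of a group is a cell of least index among those holding fewer than $\theta$ stock agents. Let $k$ be its index and $y$ its midpoint. All cells of lower index hold at least $\theta$ agents, so $k\le R+N/\theta\le N$. Let $r$ denote the sum of the members chosen so far, minus $Gy$. Members are chosen in three phases.

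1. Choose $F$ unused agents of the batch, each with sign opposite to the current $r$. While $|r|>1$, take a strong agent, and call this a *steering pick*. Afterwards, take an agent of least magnitude with the required sign. There are at most $Ga/\eta\le\eta F/4$ steering picks, after which $|r|\le1$ for the rest of the phase.

2. Take $D$ stock agents from the cells of index $5R$, each with sign opposite to the current $r$. Their magnitudes lie in $(a/10,a/5]$, so the phase ends with $|r|\le a/5$.

3. Define
$$\rho_*=\min\Big(\frac a5,\frac{2aR}k\Big),\qquad\rho_j=\max\Big(\rho_*,\ \frac{aR}{50}\Big(\frac{10}R\Big)^{2^j}\Big).$$
In each round $j=0,\dots,J-1$, take a stock agent from the cell containing $3\rho_j$ and update $r$. Then take one from the cell containing $-r$.

We check by induction that $|r|\le\rho_j$ at the start of round $j$. This holds for $\rho_0=a/5$. By (6), the first agent of the round is within $18\rho_j^2/(aR)\le\rho_j$ of $3\rho_j$, which brings $r$ into $[\rho_j,5\rho_j]\subset(0,a]$. By (6) again, the second agent leaves $|r|\le50\rho_j^2/(aR)\le\rho_{j+1}$.

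The choice of $R$ gives $(10/R)^{2^{J-1}}\le1/N\le1/k$, so $\rho_{J-1}\le2aR/k$. After the last round,

$$|r|\le200aR/k^2\le400w_k<Gw_k/2.$$

The hypercube sequence brings all $F+D+2J=G$ members to $y+r/G$, which lies in the target cell. They all join the stock.

*Step 4: the stock does not run out.* A group takes fewer than $G$ stock agents. It takes them from cells containing a point of magnitude at least $\rho_*$, hence of index at most $\max(5R,k/2)$. Cells of index below $k$ hold at least $\theta\ge G$ agents, so only the base cells need checking.

No cell ever holds more than $\theta+G$ agents. Between groups, the total number of agents in base cells stays at least $b\theta-G$. Indeed, one group lowers this total by at most $G$. When the total is below $b\theta$, the target is a base cell, and the total does not decrease. Each base cell therefore holds at least

$$b\theta-G-(b-1)(\theta+G)=\theta-bG\ge G$$

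agents, as required. These bounds also give

$$\sum_{i\in\text{stock}}|x_i|\le4\theta\sum_{k=R}^N\frac{aR}k\le160GR^2L\le\sqrt B.\tag{7}$$

*Step 5: few agents are left over.* For each batch after the first, call the agents still unused when grouping stops its *leftovers*. There is at least one, since $F<G$. Gossips preserve sums, so by (7) the leftovers of any $m$ consecutive batches have a sum of magnitude at most

$$L\sqrt{mB}+2\sqrt B\le3L\sqrt{mB}.\tag{8}$$

A batch makes at most $\eta B/4$ steering picks. Suppose that fewer than $3\eta B/4$ strong agents of some sign are left. Then a strong agent of that sign was taken by a pick of least magnitude, so no weak agent of that sign is left.

When grouping stops, one sign has at most $G$ strong leftovers, and hence at most $G$ leftovers in all. By (8), the leftovers of the other sign have total magnitude at most $3L\sqrt B+G\le4L\sqrt B$. At most $4L\sqrt B/\eta<3\eta B/4$ of them are strong, so none is weak. Each batch thus has at most $H:=5L\sqrt B/\eta$ leftovers.

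*Step 6: the reservoir.* The leftovers of successive batches enter the reservoir and are numbered $0,1,2,\dots$. When number $u$ enters, consider in increasing order the $i\ge1$ with $2^i\le u$. If the binary digit of weight $2^{i-1}$ of $u-2^i$ is zero, append to the list a *level-$i$* gossip between numbers $u-2^i$ and $u-2^{i-1}$. This adds at most $L$ gossips per entry.

Number $v$ has its level-$i$ gossip at entry $v+2^{i-1}$ or $v+2^i$, so it passes through the levels in order. By induction, after level $i$ it holds the mean arrival value of its dyadic block of $2^i$ leftovers. After entry $u$, it therefore holds the mean of a block of size $m\ge(u-v+1)/2$.

Such a block consists of the leftovers of at most $m$ whole batches and of parts of at most two more. By (8), its sum has magnitude at most $2H+3L\sqrt{mB}\le3H\sqrt m$. The energy of the reservoir is consequently at most

$$\sum_{v=0}^u\frac{18H^2}{u-v+1}\le18H^2(1+\ln N).\tag{9}$$

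*Step 7: budget and energy.* A batch forms at most $B/F$ groups, so its list has length at most

$$\frac BF\cdot\frac{gG}2+HL\le\Big(\frac g2+1\Big)B+B\le(K-1)B.$$

On $\Omega$, every list is therefore finished by the end of its period.

At any arrival time, the state is obtained from the result of the last finished list by adding at most $2B$ newcomers and performing gossips, which do not increase the energy. The unused part of the first batch has energy at most $B$. By (7) and (9), the total energy is at most

$$3B+\sqrt B+18H^2(1+\ln N)=O(L^3B)=O\big(G^5L^8N^{10\cdot2^{-J}}\big),$$

with constants depending only on $\eta$. Finally, $4^K/128\le G\le4^K$ and $J\ge G/(6K)-1$. Hence $10\cdot2^{-J}\le\exp(-c4^K/K)$ for large $K$, which gives the claimed bound. ∎

### C. Proof of Theorem 7

Recall that $\mathbb E\|x(t_n)\|^2=n\,\mathbb E\operatorname{Var}(x(t_n))+\sigma^2$.

*Lower bounds.* If a rule achieves $O(n^{-\beta})$, then $Y=O(N^{\max(1-\beta,0)})$ in Proposition 8. Applying that proposition with $\max(K,1)$ gives $\beta(K)<1$ and the left inequality in (i).

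If $\gamma<1/2$, fix $\gamma'\in(\gamma,1/2)$ and put $K=\gamma'\log_2\ln\ln N$. For large $N$, this bounds all $K_n$ with $n<N$. Since $K^24^K=o(\ln\ln N)$, Proposition 8 gives $Y\ge\exp((\ln N)^{1-o(1)})$. This exceeds every power of $\ln N$.

*Upper bounds.* For $N=2,4,8,\dots$, apply Proposition 9 to arrivals $N+1,\dots,2N$, and never use these agents afterwards. The energies of these epochs add, and $O(\ln n)$ epochs have begun by time $t_n$. For constant $K\ge K^*$, this gives the right inequality in (i).

If $\gamma>1/2$, fix $\gamma'\in(1/2,\gamma)$. Use $K=\gamma'\log_2\ln\ln N$ in all sufficiently late epochs, and stay idle before. Then $4^K=(\ln\ln N)^{2\gamma'}$, so $N^{\exp(-c4^K/K)}\to1$ and $4^{5K}=O(\ln N)$. Each epoch has expected energy $O((\ln N)^9)$, and the total is $O((\ln n)^{10})$. ∎
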